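# Finding the Best Arm Using Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best arm identification when each arm has its own unknown symmetric reward distribution. No density, moment or scale bound is assumed. We show that the hardness of an arm is governed by the inverse squared Hellinger distance $h_i$ between its distribution and its translates by at least its gap. Up to constants, $h_i$ never exceeds the variance-based quantity $1+\sigma_i^2/\Delta_i^2$, and it can be arbitrarily smaller. We give an elimination algorithm which, suitably tuned, has error exponent of order $1/\sum_i h_i$ on every instance, together with a matching lower bound. For unimodal arms we also determine the cost of not knowing the shapes. Up to one logarithmic factor, the optimal budget for error $\delta$ is
$$\sum_i \Big(h_i\ln\tfrac1\delta+h_i^{6/5}\big(\ln\tfrac1\delta\big)^{3/5}\Big).$$

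## 1 Introduction

A forecaster faces $K$ unknown reward distributions, may draw $T$ samples in total, and must then name the one with the largest mean. This is the fixed-budget best arm identification problem [1, 16].

Faella, Finzi and Sauro [9] observed that the shape of the distributions should help both the allocation of pulls and the final choice. They exploited one feature of the shape, the variance. Later work sharpened their guarantee, and the best variance-dependent bounds now scale with $\sum_i\sigma_i^2/\Delta_i^2$, where $\Delta_i$ is the gap of arm $i$ [3, 17, 20]. This leaves open how much the rest of the shape is worth when it has to be learned during the experiment.

Some structure is needed, since for arbitrary distributions a sample does not constrain the mean [2]. We assume only symmetry, which holds for all the benchmark families of [9] except the Bernoulli one. Different arms may have unrelated shapes, which may be discrete, continuous or heavy-tailed.

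We propose the *shape-based rejects* (SBR) algorithm and a hardness measure $H_{\rm sh}=\sum_i h_i$, and we prove the following.

* On every symmetric instance, SBR needs $O(H_{\rm sh}\ln(1/\delta))$ pulls as $\delta\to0$ (Theorem 1). No algorithm improves on this order across instances of comparable hardness obtained by changing at most two arms (Theorem 2).
* On unimodal arms, the same algorithm attains the budget displayed in the abstract, at every confidence level, up to a logarithm (Theorem 1). Both terms are necessary, including the exponents $6/5$ and $3/5$ (Theorem 3).

The gain over variance is unbounded. For uniform rewards the dependence on the gap drops from $\Delta^{-2}$ to $\Delta^{-1}$. For the two-point rewards tested in [9] it disappears.

The second result is, to our knowledge, new even for one distribution. Compton and Valiant [7] showed that the centre of an unknown symmetric unimodal law cannot always be located with nearly $h$ samples. We show that the worst-case cost is $h^{6/5}$, up to a logarithm.

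## 2 Preliminaries

### Problem setup

Arm $i\in[K]$ yields independent samples from a law $P_i$ that is symmetric about a centre $\mu_i$. The centre is the mean whenever the mean exists. For the analysis, let $\mu_1>\mu_2\ge\dots\ge\mu_K$, $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. We assume $T\ge K\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line.

A symmetric law is *unimodal* if, apart from a possible atom at the centre, it has a density that is non-increasing in the distance from the centre.

Let $d^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance, and let $P+t$ be the translate of $P$ by $t$. We define
$$h(P,s)=\sup_{t\ge s}\frac1{d^2(P,P+t)},\qquad h_i=h(P_i,\Delta_i),\qquad H_{\rm sh}=\sum_{i=1}^K h_i .$$

| Rewards with scale $\sigma\ge\Delta$ | variance$/\Delta^2$ | $h$ |
|---|---|---|
| Normal | $\sigma^2/\Delta^2$ | $\sigma^2/\Delta^2$ |
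| Cauchy | $\infty$ | $\sigma^2/\Delta^2$ |
| Uniform | $\sigma^2/\Delta^2$ | $\sigma/\Delta$ |
| Two equally likely values | $\sigma^2/\Delta^2$ | $1$ |

Table 1: Hardness of one arm, up to constants.

Symmetry makes $h$ observable, because reflecting $P$ about a point $\theta$ translates it by $2(\theta-\mu)$. For $X\sim P$ and $I\subseteq(0,\infty)$, put $P_\theta^\pm(I)=\Pr(\pm(X-\theta)\in I)$. Then
$$g_\theta:=\int_{(0,\infty)}\Big(\sqrt{dP^+_\theta}-\sqrt{dP^-_\theta}\Big)^2=d^2\big(P,P+2|\theta-\mu|\big).$$

A *$k$-family* is a collection $\mathcal I$ of at most $k$ disjoint intervals in $(0,\infty)$. The hardness seen through $k$ intervals, $h^{(k)}$, is defined by
$$G_\theta(\mathcal I)=\sum_{I\in\mathcal I}\Big(\sqrt{P^+_\theta(I)}-\sqrt{P^-_\theta(I)}\Big)^2,\qquad \frac1{h^{(k)}(P,s)}=\inf_{|\theta-\mu|\ge s/2}\ \sup_{k\text{-families }\mathcal I}G_\theta(\mathcal I).$$

**Lemma 1** *Let $P$ be symmetric, $s>0$ and $h=h(P,s)$.*

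*(a) $1\le h\le h^{(k)}(P,s)$, and $h(P,s/m)\le m^2h$ for every integer $m\ge1$.*

*(b) If $\Pr(|X-\mu|\le\kappa)\ge\frac12$, then $h^{(1)}(P,s)\le32(2+\kappa/s)^2$. If the variance is $\sigma^2$, one may take $\kappa=\sqrt2\sigma$.*

*(c) $h^{(k)}(P,s)\le2h$ for some finite $k$.*

*(d) If $P$ has a log-concave density, then $h^{(k)}(P,s)\le16h$ for $k=\lceil\log_4(2h)\rceil$.*

*(e) If $P$ is unimodal, then $h=1/d^2(P,P+s)$.*

**Proof.** (a) Data processing gives $G_\theta\le g_\theta\le1$. The triangle inequality gives $d(P,P+mt)\le m\,d(P,P+t)$.

(b) By symmetry, take $\theta=\mu-t/2$ with $t\ge s$. For $I=(it,\infty)$, $i=0,1,\dots$, we have
$$P^+_\theta(I)-P^-_\theta(I)=\Pr\big((i-\tfrac12)t<X-\mu\le(i+\tfrac12)t\big).$$
At most $2+\kappa/t$ of these ranges cover $[0,\kappa]$, which has probability at least $1/4$. Take the heaviest one and use $\sqrt{P^+_\theta(I)}+\sqrt{P^-_\theta(I)}\le\sqrt2$. The last claim is Chebyshev's inequality.

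(c) Fix $\theta$ with $|\theta-\mu|\ge s/2$. Consider refining partitions whose endpoints exhaust a countable dense set of $y>0$ such that $\theta\pm y$ are not atoms. Discard the two end cells, whose masses vanish in the limit. By martingale convergence and Fatou's lemma, one of the resulting families has $G_\theta>1/(2h)$. This persists near $\theta$ by continuity. For large $|\theta|$ the single interval $(0,\infty)$ suffices. Compactness gives a common $k$.

(d) Take $\theta<\mu$, and let $f^\pm$ be the densities of $P^\pm_\theta$. By log-concavity, $\beta=(f^+-f^-)/(f^++f^-)\in[0,1]$ is non-decreasing on the interval where it is defined. Note that
$$\tfrac12\tfrac{(a-b)^2}{a+b}\le(\sqrt a-\sqrt b)^2\le\tfrac{(a-b)^2}{a+b}.$$
Hence the interval $\{2^{-i}<\beta\le2^{1-i}\}$ contributes to $G_\theta$ at least one eighth of its contribution to $g_\theta$. Use $i=1,\dots,k$. The remaining set contributes at most $4^{-k}\le1/(2h)$ to $g_\theta$.

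(e) Let $f$ be the density of $X-\mu$ away from $0$, and let $J_a=\{\sqrt f>a\}$, a centred interval. For $t>0$,
$$1-d^2(P,P+t)=\int_0^\infty\!\!\int_0^\infty|J_a\cap(J_b+t)|\,da\,db,$$
which is non-increasing in $t$. □

### Previous algorithms

**Variance-based methods.** VBR [9] dismisses an arm when its upper confidence bound falls below the largest lower bound. Its guarantee scales with $K\max_{i\ge2}(\sigma_1^2+\sigma_i^2)/\Delta_i^2$. GapE-V [10] and SHAdaVar [17] also estimate variances. For rewards in $[0,1]$, the algorithm of [20] and the reduction of [3] give $\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$, up to logarithms.

**Nonparametric methods.** The upper bounds of [4] depend on whole distributions, but through the large deviations of sample means. Quantile methods [13] need no moments, but when aimed at the median they use only the behaviour of the distribution near it.

**Adaptive location estimators.** For a fixed regular symmetric density, the Fisher information bound is asymptotically attainable without knowing the density [21]. Beran [5] attains it by comparing a density estimate with its reflection in Hellinger distance. Finite-sample results appear in [12, 15].

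The closest work is that of Compton and Valiant [7]. They compare sample counts in mirrored intervals and attain the Hellinger rate, up to logarithms, for mixtures of log-concave laws with a common centre of symmetry. They use staircase densities to show that this rate is unattainable over all symmetric unimodal laws. Our first test below is a multi-interval form of their comparison, and our last lower bound also uses staircases. The exponent $6/5$ comes from a second test and a matching analysis of the staircases.

## 3 Shape-Based Rejects Algorithm

SBR keeps the rejection rule of VBR but builds its confidence bounds from tests of symmetry. Throughout, let
$$\lambda=1+\ln T,\qquad L=\ln(1/\delta)+2\lambda .$$
Given samples $X_1,\dots,X_n$ of one arm and a candidate centre $\theta$, let $N^\pm(I)$ count the samples with $\pm(X_a-\theta)\in I$.

**Mirror test.** Reject $\theta$ if, for some $k$ and some $k$-family $\mathcal I$,
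$$\hat G_\theta(\mathcal I):=\sum_{I\in\mathcal I}\Big(\sqrt{N^+(I)}-\sqrt{N^-(I)}\Big)^2>4L+104k\lambda .$$

**Edge test.** For a width $r>0$, form the blocks $B_k=(kr,(k+1)r]$, $k\ge0$, and the folded counts $N_k=N^+(B_k)+N^-(B_k)$. With $0/0=0$, set
$$V=\Big\{1\le k\le n:\sqrt{N_{k-1}}-\sqrt{N_{k+1}}\ge24\sqrt\lambda\Big\},\qquad S=\sum_{k\in V}\frac{N^+(B_k)-N^-(B_k)}{\sqrt{N_k}}.$$
Reject $\theta$ if $S^2>6L|V|$ for some $r$.

The mirror test pays for every interval it inspects. The edge test avoids this charge by choosing its blocks from the folded counts, which reveal nothing about the signs when $\theta$ is the true centre. On a unimodal arm with a wrong $\theta$, all expected imbalances have the same sign, so many individually undetectable ones add up.

Let $LB$ and $UB$ be the infimum and supremum of the points accepted by both tests. If no point is accepted, set $LB=-\infty$ and $UB=+\infty$.

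```
input : K arms, a budget T, an error level δ
output: an arm, or "undecided"

1  Q ← [K]; pull each arm once and compute its LB and UB
2  loop
3      MaxLB ← max of LB_i over i ∈ Q
4      Q ← { i ∈ Q : UB_i ≥ MaxLB }
5      if Q = {i} then return i
6      i ← an arm in Q maximizing UB_i − LB_i
7      if doubling the sample of i exceeds the budget then return "undecided"
8      double the sample of i and update LB_i, UB_i
9  end
```
Algorithm 1: SBR, the shape-based rejects algorithm. An undecided run counts as an error.

**Theorem 1** *For each arm define*
$$\tau_i=\min_{k\ge1}\ h^{(k)}(P_i,\Delta_i/3)\,(L+k\lambda).$$
*If $P_i$ is unimodal, $\tau_i$ may be replaced by*
$$h_iL+h_i^{6/5}L^{3/5}\lambda^{2/5}.$$
*With probability at least $1-\delta$, SBR never dismisses arm 1 and, provided that $T\ge C\sum_i\tau_i$, returns it after at most $C\sum_i\tau_i$ pulls.*

The algorithm is not told which arms are unimodal. The proof uses two lemmas about a single arm with $n\le T$ samples. In the first, $N(J)$ is the number of samples in $J$.

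**Lemma 2** *With probability at least $1-e^{-L}$, for every $k\ge1$ and all disjoint intervals $J_1,\dots,J_k\subseteq\mathbb R$,*
$$\sum_{a=1}^k\Big(\sqrt{N(J_a)}-\sqrt{nP(J_a)}\Big)^2\le2L+26k\lambda. \tag{1}$$

**Proof.** By the quantile transform we may take $P$ uniform on $(0,1]$. Divide this interval into $n$ equal cells. There are at most $n^{m-1}$ partitions into $m$ runs of consecutive cells.

For one such partition, the corresponding sum is at most $n$ times the Kullback–Leibler (KL) divergence of the empirical frequencies from the true ones. By the method of types [8], it exceeds $L+2m\lambda$ with probability at most $(n+1)^{m-1}e^{-L-2m\lambda}$. Since $e^\lambda\ge n+1$, these probabilities sum to at most $e^{-L}$ over all partitions.

Suppose that none of these events occurs. Given $J_1,\dots,J_k$, mark the at most $2k$ cells containing an endpoint. The marked cells and the maximal unmarked runs form a partition with $m\le4k+1$. Each unmarked run lies inside or outside each $J_a$.

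The function $(\sqrt x-\sqrt y)^2$ is subadditive in $(x,y)$ and at most $x+y$. So a marked cell holding $N$ samples contributes at most $N+1\le2(\sqrt N-1)^2+3$ to the left side of (1). The total is at most $2(L+2m\lambda)+6k\le2L+26k\lambda$. □

**Lemma 3** *Let $P$ be symmetric, $s>0$ and $h=h(P,s)$. With probability at least $1-3e^{-L}$, we have $\mu\in[LB,UB]$, and also $UB-LB\le s$ if either*

*(i) $n\ge C\,h^{(k)}(P,s)(L+k\lambda)$ for some $k$, or*

*(ii) $P$ is unimodal and $n\ge C(hL+h^{6/5}L^{3/5}\lambda^{2/5})$.*

**Proof.** We work on the event (1). Apply it to the $2k$ intervals $\theta\pm I$, $I\in\mathcal I$. The triangle inequality gives, for all $\theta$ and all $k$-families,
$$\Big|\sqrt{\hat G_\theta(\mathcal I)}-\sqrt{nG_\theta(\mathcal I)}\Big|\le\sqrt{4L+104k\lambda}.$$
Thus the mirror test accepts $\mu$, and every accepted $\theta$ satisfies
$$nG_\theta(\mathcal I)\le16L+416k\lambda\quad\text{for all $k$-families }\mathcal I. \tag{2}$$

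For the edge test at $\theta=\mu$, condition on the distances $|X_a-\mu|$. The nonzero signs are then independent and uniform. As $r$ varies, the assignment of samples to $B_0,\dots,B_{n+1}$ takes at most $2n(n+2)+1\le7n^2$ values. For each assignment, $S$ is a sum of signs with squared weights totalling at most $|V|$. By Hoeffding's inequality, $\mu$ is rejected with probability at most $14n^2e^{-3L}\le e^{-L}$.

This proves coverage. Under (i), inequality (2) excludes every $\theta$ with $|\theta-\mu|\ge s/2$. From now on assume (ii).

*Step 1: steep blocks.* Fix $\theta\ne\mu$ and put $t=2|\theta-\mu|$. Both tests are unchanged by exchanging the two sides, so let $+$ denote the side of $\theta$ containing $\mu$. For $i\ge0$ define
$$D_i=(it,(i+1)t],\qquad p_i=\Pr\big((i-\tfrac12)t<X-\mu\le(i+\tfrac12)t\big),\qquad b_i=\sqrt{p_i}-\sqrt{p_{i+1}}.$$
Then $P^+_\theta(D_i)=p_i$ and $P^-_\theta(D_i)=p_{i+1}$. Unimodality gives $b_i\ge0$.

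The blocks of *level* $j\ge0$ are those of width $r=mt$, where $m=2^j$. At a given level put
$$q_k=P_\theta^+(B_k)+P_\theta^-(B_k),\qquad \beta_k=\frac{P_\theta^+(B_k)-P_\theta^-(B_k)}{q_k}=\frac{p_{km}-p_{(k+1)m}}{q_k}\ge0,$$
$$A_k=\sqrt{2nm\,p_{km}},\qquad z_k=A_k-A_{k+1}=\sqrt{2nm}\sum_{i=km}^{(k+1)m-1}b_i .$$
Since the $p_i$ are non-increasing,
$$A_{k+1}\le\sqrt{nq_k}\le A_k,\qquad \beta_k\sqrt{nq_k}\ge\frac{z_k}{2m}. \tag{3}$$
In particular, for $k\ge1$,
$$z_k\le\sqrt{nq_{k-1}}-\sqrt{nq_{k+1}}\le z_{k-1}+z_k+z_{k+1}. \tag{4}$$

Call a block *steep* if $z_k\ge40\sqrt\lambda$. Passing to the parent block at the next level multiplies $z$ by at least $\sqrt2$. Let $v_j$ be the number of steep blocks of level $j$ with index $k\ge1$.

By (3), $\sum_{k\ge1}A_k^2\le n$. Hence steep blocks have index at most $n$. Moreover, the $i$-th steep block from the right has $A_k\ge40i\sqrt\lambda$, so
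$$v_j\le(n/\lambda)^{1/3}. \tag{5}$$
Let $W(\theta)=\max_j4^{-j}v_j$, and let $j(\theta)$ be the least maximizer. These are deterministic functions of $\theta$.

*Step 2: finitely many candidates.* Call *critical* the points $\mu\pm s/2$ and the points
$$\frac{kX_a\pm k'X_{a'}}{k\pm k'},\qquad a,a'\le n,\quad 1\le k,k'\le n+2,$$
with matching signs and nonzero denominator. These are given by at most $20n^4$ formulas, and they include the samples.

Between consecutive critical points, the signs of $X_a-\theta$ and the ordering of the numbers $|X_a-\theta|/k$ are constant. Hence the verdicts of both tests are constant too. Beyond all critical points the mirror test rejects, since $(0,\infty)$ gives $\hat G_\theta=n>4L+104\lambda$.

It therefore suffices to reject every *candidate*, meaning a midpoint of two possibly equal critical points that lies at distance at least $s/2$ from $\mu$. There are at most $400n^8\le e^{4L}$ formulas for such midpoints, each involving at most four samples.

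Fix one formula and condition on its samples. This fixes $\theta$. If $\theta$ is a candidate, consider the blocks of level $j(\theta)$ and condition also on the block containing each remaining distance $|X_a-\theta|$. Now $V$ and all $N_k$ are fixed. The remaining signs are independent, with mean $\beta_k$ in block $k$. Each of the four special samples has weight at most $1$ in $S$. Hoeffding's inequality gives, except with probability $e^{-5L}$,
$$S\ge\sum_{k\in V}\beta_k\sqrt{N_k}-8-\sqrt{10L|V|}. \tag{6}$$
So (6) holds for all candidates, except with probability $e^{-L}$. We assume this too. The rest of the proof is deterministic.

*Step 3: many steep blocks trigger the edge test.* We claim that a candidate is rejected if $W(\theta)\ge C_0L/\lambda$, for a large universal $C_0$. Work at level $j=j(\theta)$ and write $v=v_j$, so that $v\ge C_0L/\lambda\ge C_0$.

Call a block *bad* if $|\sqrt{N_k}-\sqrt{nq_k}|>8\sqrt\lambda$. By the triangle inequality in $\mathbb R^2$, the square of this error is at most the sum of the terms of (1) for $\theta+B_k$ and $\theta-B_k$. So any $u$ bad blocks satisfy $64u\lambda\le2L+52u\lambda$. There are thus at most $L/(6\lambda)$ of them.

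Suppose $k\in V$ and neither neighbour of $B_k$ is bad. By (4), one of $z_{k-1},z_k,z_{k+1}$ is at least $\frac83\sqrt\lambda$. The ancestor of that block eight levels up is steep, because $16\cdot\frac83>40$. The choice of $j$ gives $v_{j+8}\le4^8v$. Therefore
$$|V|\le3\cdot2^8(v_{j+8}+1)+\frac{L}{3\lambda}\le C_1v,$$
where $C_1$ does not depend on $C_0\ge1$.

Conversely, among the $v$ steep blocks, discard the rightmost one and those that are bad or have a bad neighbour. At least $v-1-L/(2\lambda)\ge v/2$ remain. Each of them belongs to $V$ by (4). Each also has $\sqrt{nq_k}\ge A_{k+1}\ge40\sqrt\lambda$, since another steep block lies to its right. Hence $\sqrt{N_k}\ge\frac45\sqrt{nq_k}$, and (3) gives $\beta_k\sqrt{N_k}\ge16\sqrt\lambda/m$.

All other $\beta_k$ are nonnegative, so
$$\sum_{k\in V}\beta_k\sqrt{N_k}\ge\frac{8v\sqrt\lambda}{m}=8\sqrt{\lambda vW(\theta)}\ge8\sqrt{C_0Lv}.$$
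For large $C_0$, (6) yields $S>\sqrt{6L|V|}$. This proves the claim.

*Step 4: an accepted candidate has small $g_\theta$.* Let $\theta$ be an accepted candidate. Then (2) holds, and $v_j\le C_04^jL/\lambda$ for all $j$. Put
$$R=\sqrt{L\lambda}\,(n/\lambda)^{1/6}.$$
We show that $ng_\theta\le C(L+R)$.

First we bound $\sum_i b_i^2$. At level $0$ there are at most $C_0L/\lambda+1$ steep blocks, and $b_i^2=G_\theta(\{D_i\})$. By (2), they contribute at most $CL$ to $n\sum_i b_i^2$.

Every other $D_i$ lies in a maximal non-steep block, because the block of index $0$ is steep at all sufficiently high levels. There are at most $2(v_{j+1}+1)$ maximal non-steep blocks of level $j$. Each contributes at most $z_k^2/2^{j+1}\le800\lambda2^{-j}$. By (5) and two geometric sums,
$$\sum_j2^{-j}v_j\le\sum_j\min\Big\{\frac{C_0L}{\lambda}2^j,\ \Big(\frac n\lambda\Big)^{1/3}2^{-j}\Big\}\le\frac{CR}{\lambda}.$$
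Consequently,
$$n\sum_i b_i^2\le C(L+R). \tag{7}$$

Next we compare $g_\theta$ with this sum. Let $f$ be the density of $X-\mu$ away from $0$. On $D_i$, $i\ge1$, the densities of $P^+_\theta$ and $P^-_\theta$ both lie in $[p_{i+2}/t,\ p_{i-1}/t]$. So $D_i$ contributes at most $(b_{i-1}+b_i+b_{i+1})^2$ to $g_\theta$.

On $D_0$, compare both measures with the constant density $f_0=f(t/2)\le p_0/t$. The density of $P^-_\theta$ there lies in $[p_2/t,f_0]$. Altogether,
$$g_\theta\le13\sum_i b_i^2+2g_*,\qquad g_*=\Pr(X=\mu)+\int_{|u|\le t/2}\big(\sqrt{f(u)}-\sqrt{f_0}\big)^2du. \tag{8}$$

It remains to bound $g_*$, which accounts for a possible peak at the centre. Let $u_l=t2^{-l-1}$ and $M=\lceil\log_2(n/\lambda)\rceil\ge1$. For $l=1,\dots,M$, the disjoint intervals $I_l=(t/2+u_{l+1},\,t/2+u_l]$ satisfy
$$G_\theta(\{I_l\})\ge u_{l+1}\big(\sqrt{f(u_l)}-\sqrt{f_0}\big)^2 .$$
Thus the region $u_l<|u|\le u_{l-1}$ contributes at most $4G_\theta(\{I_l\})$ to $g_*$. With $I_*=[t/2-u_M,\,t/2+u_M]$, the remaining region and the atom contribute at most
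$$P^+_\theta(I_*)\le2G_\theta(\{I_*\})+2P^-_\theta(I_*)\le2G_\theta(\{I_*\})+2^{1-M}.$$
By (2), $ng_*\le C(L+M\lambda)$. Since $M\le C(n/\lambda)^{1/6}$ and $\lambda\le L$, this is at most $C(L+R)$.

Together with (7) and (8), we obtain
$$\frac nh\le ng_\theta\le C\big(L+L^{1/2}\lambda^{1/3}n^{1/6}\big).$$
This contradicts (ii) when its constant is large enough. Hence no candidate is accepted. □

**Proof of Theorem 1.** Apply Lemma 3 with $s=\Delta_i/3$ to every arm and every sample size $n\le T$. All conclusions hold except with probability $3T^2e^{-L}\le\delta$. On this event all intervals contain their centres, so arm 1 is never dismissed. Since $h(P_i,\Delta_i/3)\le9h_i$, the interval of arm $i$ has width at most $\Delta_i/3$ once the arm has $C\tau_i$ samples.

Suppose line 6 selects such an arm $i$. Then all surviving intervals have width at most $\Delta_i/3$. If $i\ne1$, then $UB_i<LB_1$, so line 4 would have dismissed $i$. If $i=1$, line 4 would have dismissed every other arm. Both cases are impossible. So arm $i$ is selected only while it has fewer than $C\tau_i$ samples, and at most $2C\sum_i\tau_i$ pulls are ever requested. □

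The parameter $\delta$ can be removed by trying several levels in turn. This device is due to Balagopalan et al. [3], and we use it with unequal budget shares.

**Corollary 1** *Fix any symmetric instance.*

*(a) Given $\bar H\ge H_{\rm sh}$, SBR with $\delta=e^{-cT/\bar H}$ errs with probability at most $e^{-cT/\bar H}$ for all large $T$.*

*(b) There is a single algorithm, given only $K$ and $T$, whose error probability is at most*
$$2\exp\Big(-\frac{cT}{H_{\rm sh}\ln^2(eH_{\rm sh}/K)}\Big)$$
*for all large $T$. At every $T$, its error probability is also at most any $\delta$ for which $T\ge C\lambda^2\sum_i\tau_i$.*

**Proof.** Lemma 1(a,c) gives $\sum_i\tau_i\le18H_{\rm sh}\ln(1/\delta)+O(\ln T)$, where the implicit constant depends on the instance. This proves (a).

For (b), run SBR on fresh samples for $r=1,2,\dots$, with budget $T_r=\lfloor T/(r(r+1))\rfloor$ and level $\delta_r=\exp(-2^{-r}T/K)$. Continue while $T_r\ge K$, and return the first arm obtained. If run $r$ meets the budget condition of Theorem 1 and $\delta_r\le\frac12$, the error is at most $\sum_{r'\le r}\delta_{r'}\le2\delta_r$.

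For the first bound, take the least $r$ with $2^r\ge Cr(r+1)H_{\rm sh}/K$. For the second, take the largest $r$ with $\delta_r\le\delta/2$. This $r$ exists because $\tau_i\ge L$. It satisfies $r\le2\lambda$, and the value of $L$ in that run is at most twice the value for $\delta$. □

Theorem 1 recovers the variance-based order at every budget. By Lemma 1(b), $\tau_i\le C(1+\sigma_i^2/\Delta_i^2)L$, with no boundedness or sub-Gaussian assumption. For log-concave arms, Lemma 1(d) gives $\tau_i\le Ch_i(L+\lambda\ln(eh_i))$. For two-point arms, an interval around the farther atom shows that $h^{(1)}\le2$. So $O(KL)$ pulls suffice however small the gaps are.

## 4 Lower Bounds

### The problem hardness

The next result shows that the exponent in Corollary 1(a) has the right order around every instance.

**Theorem 2** *Let $\nu$ be a symmetric instance of hardness $H_{\rm sh}$. There is a finite set of symmetric instances, each differing from $\nu$ in at most two arms and of hardness at most $16H_{\rm sh}$, with the following property. For every $T$, every algorithm with budget $T$ errs on one of them with probability at least*
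$$\tfrac14\exp(-130\,T/H_{\rm sh}).$$

**Proof.** We first make a suboptimal arm $i$ the best one. The natural alternative is the mixture of a law with its mirror image (see, e.g., [18]). We add two distant atoms to control its hardness.

Choose $t\ge\Delta_i$ with $d^2(P_i,P_i+t)\le2/h_i$. Let $M$ be the equal mixture of $P_i$ and $P_i+4t$. It is symmetric about $\mu'=\mu_i+2t\ge\mu_1+\Delta_i$, and
$$\mathrm{KL}(P_i\|M)\le\chi^2(P_i\|M)\le2d^2(P_i,P_i+4t)\le64/h_i .$$
Put $p=1/(2h_i)$ and choose $a>0$ with $M((\mu'+a,\infty))\le p/8$. Let $Q$ be $(1-p)M$ plus atoms of mass $p/2$ at $\mu'\pm a$. Then $\mathrm{KL}(P_i\|Q)\le65/h_i$.

For $\theta>\mu'$, the interval $I=[\theta-\mu'+a,\infty)$ has $Q^-_\theta(I)\ge p/2$ and $Q^+_\theta(I)\le p/8$. By symmetry, $h(Q,s)\le h^{(1)}(Q,s)\le8/p=16h_i$ for all $s>0$. Replacing $P_i$ by $Q$ makes arm $i$ best and does not decrease the gap parameter of any other arm. So the new instance has hardness at most $16H_{\rm sh}$.

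Let $n_i$ be the number of pulls of arm $i$. By the divergence decomposition and the Bretagnolle–Huber inequality [19, Lemma 15.1 and Theorem 14.2], the algorithm errs on the old or the new instance with probability at least
$$\tfrac14\exp(-65\,\mathbb E_\nu[n_i]/h_i). \tag{9}$$

If $\sum_{i\ge2}h_i\ge H_{\rm sh}/2$, some $i\ge2$ has $\mathbb E_\nu[n_i]/h_i\le2T/H_{\rm sh}$, and we are done. Otherwise $h_1>H_{\rm sh}/2$. Translate arm 2 by $2\Delta_2$. This does not increase the hardness, and it makes arm 1 suboptimal with the same $h_1$. Apply (9) to this instance and arm 1. □

### On the cost of an unknown shape

For general symmetric arms, no finite-budget guarantee can depend on $H_{\rm sh}$ alone. To see this, let $P$ be uniform on $\{\mu\pm Z_1,\dots,\mu\pm Z_m\}$, where the $Z_a$ are independent $\mathcal N(0,\sigma^2)$ variables and $m\ge2$. Almost surely, every nonzero shift aligns at most two atoms, so $h(P,s)\le2$. Yet as $m\to\infty$, $T$ samples converge in total variation to $T$ independent normal samples, and $\sigma$ is arbitrary.

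For unimodal arms, Theorem 1 does give a guarantee in terms of the $h_i$ alone. We now show that it is tight. Here arm labels are arbitrary, and $\ell=\ln(1/\delta)$.

**Theorem 3** *Let $\bar h_1,\dots,\bar h_K\ge2$ and $\delta\le2^{-8}$. Suppose an algorithm with budget $T$ errs with probability at most $\delta$ on every symmetric unimodal instance with $h_i\le\bar h_i$ for all $i$. Then*
$$T\ge c\sum_{i=1}^K\big(\bar h_i\ell+\bar h_i^{6/5}\ell^{3/5}\big).$$

**Lemma 4** *Let $h\ge2$ and $\delta\le2^{-8}$. There are a number $n\ge c(h\ell+h^{6/5}\ell^{3/5})$ and priors $\Pi_0,\Pi_2$ on symmetric unimodal laws with $h(P,1)\le h$, centred at $0$ and $2$ respectively, with the following property. A randomized event based on $\lfloor n\rfloor$ samples that has probability at most $\delta$ under $\Pi_2$ has probability below $1/2$ under $\Pi_0$.*

**Proof.** By data processing, if an event has probability at least $1/4$ under one law and at most $\delta$ under another, their KL divergence is at least
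$$\ell/4-\ln2\ge\ell/8. \tag{10}$$

Normal laws of variance $h/16$ have $d^2(P,P+1)=1-e^{-2/h}\ge1/h$. The divergence between centres $0$ and $2$ is $32/h$ per sample, so they allow $n=h\ell/300$. This proves the lemma when $\ell\ge\sqrt h$, or when $h^2\ell$ is below any given universal constant.

In the remaining case, take a small constant $c_0$ and put
$$k=\lfloor c_0(h^2\ell)^{1/5}\rfloor\ge1,\qquad \varepsilon=64k^2/h\le64c_0^2\le\tfrac14,\qquad n=k^3 .$$
We use centres $\mu=\pm\varepsilon$. The map $x\mapsto1+x/\varepsilon$ then gives the statement.

*The priors.* For $j=1,\dots,k$, draw $t_j$ independently and uniformly from $[j-\frac34,j-\frac14]$. Let $P$ have density proportional to
$$\Lambda(x)=k^2e^{-(|x-\mu|-k-1)_+/k}+k\sum_{j=1}^k\mathbf 1\{|x-\mu|\le t_j\}.$$
This function is symmetric and unimodal, it is at most $2k^2$, and its integral lies in $[2k^3,8k^3]$.

It differs by $k$ from its translate by $\varepsilon$ on $2k$ disjoint intervals of length $\varepsilon$. On those intervals the squared difference of the square roots is at least $1/8$. So $d^2(P,P+\varepsilon)\ge\varepsilon/(64k^2)=1/h$, and Lemma 1(e) gives $h(P,\varepsilon)\le h$.

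*Poissonization.* Observe a Poisson process of intensity $\Lambda$. Whatever the $t_j$, it has at least $n$ points with probability at least $1/2$. In that case $n$ of its points, chosen at random, are independent samples of $P$. By (10), it suffices to show that the two mixtures of Poisson processes satisfy $\mathrm{KL}(\text{centre }-\varepsilon\,\|\,\text{centre }+\varepsilon)<\ell/8$.

Under either mixture, the restrictions to the regions $\Omega_j=\{j-1<|x|\le j\}$ and $\{|x|>k\}$ are independent, because the intensity on $\Omega_j$ involves only $t_j$. So their divergences add.

On $\{|x|>k\}$ the two intensities are deterministic, have mass at most $6k^3$, and have log-ratio at most $2\varepsilon/k$ in absolute value. Since $e^{-y}-1+y\le y^2$ for $|y|\le1$, this region contributes at most $24k\varepsilon^2$.

*One step of the staircase.* The region $\Omega_j$ has measure $2$. Given $t_j=t$, the intensities there are
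$$\Lambda^\pm_t=\rho\,(1+\eta)^{\mathbf 1\{|x\mp\varepsilon|\le t\}},\qquad \rho=k(2k-j),\qquad \eta=k/\rho,$$
and $\rho\eta^2\le1$. We use the second-moment method for mixtures [14], with reference intensity
$$\Lambda_0=\exp(\mathbb E_t\ln\Lambda_t^+)=\rho(1+\eta)^{w(x)},\qquad w(x)=\Pr\nolimits_t(|x-\varepsilon|\le t).$$
Let $Z_t^\pm$ be the likelihood ratios relative to the process of intensity $\Lambda_0$, and let $Z^\pm=\mathbb E_tZ_t^\pm$. Jensen's inequality and $(1+\eta)^w\ge1+w\eta-\eta^2/8$ give
$$Z^+\ge\exp(\mathbb E_t\ln Z_t^+)=\exp\int_{\Omega_j}(\Lambda_0-\mathbb E_t\Lambda^+_t)\ge e^{-1/4}.$$
Bounding KL by $\chi^2$, the region contributes at most $e^{1/4}\,\mathbb E_0(Z^--Z^+)^2$.

For Poisson intensities $\Lambda',\Lambda''$ with likelihood ratios $Z',Z''$, we have
$$\mathbb E_0[Z'Z'']=\exp\int\frac{(\Lambda'-\Lambda_0)(\Lambda''-\Lambda_0)}{\Lambda_0}.$$
Put $u_t=(\Lambda_t^+-\Lambda_0)/\sqrt{\Lambda_0}$ and $a_t=(\Lambda_t^--\Lambda_t^+)/\sqrt{\Lambda_0}$. For independent $t,t'$, write $\alpha=\langle a_t,u_{t'}\rangle$, $\beta=\langle u_t,a_{t'}\rangle$ and $\gamma=\langle a_t,a_{t'}\rangle$, with inner products in $L^2(\Omega_j)$. Expanding the square,
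$$\mathbb E_0(Z^--Z^+)^2=\mathbb E_{t,t'}\Big[e^{\langle u_t,u_{t'}\rangle}\Big((e^\alpha-1)(e^\beta-1)+e^{\alpha+\beta}(e^\gamma-1)\Big)\Big].$$

Both $|u_t|$ and $|a_t|$ are at most $1$ pointwise. Moreover, $a_t$ is supported on $\{x:\big||x|-t\big|\le\varepsilon\}$, a set of measure $4\varepsilon$. Hence $|\langle u_t,u_{t'}\rangle|\le2$ and $|\alpha|,|\beta|,|\gamma|\le4\varepsilon\le1$. Finally, $\gamma=0$ unless $|t-t'|\le2\varepsilon$, which has probability at most $8\varepsilon$. So the expectation is at most $C\varepsilon^2$.

The total divergence is at most $Ck\varepsilon^2\le Cc_0^5\ell$. This is below $\ell/8$ for small $c_0$. □

**Proof of Theorem 3.** Let $i_0$ minimize $\bar h_i$, and make arm $i_0$ the constant $1$. Draw every other arm $i$ independently from the prior $\Pi_0$ of Lemma 4 with $h=\bar h_i$, and let $m_i$ be the corresponding value of $n$. Call this the base experiment. In alternative $i$, draw arm $i$ from $\Pi_2$ instead. All gaps are at least $1$, so all these instances are covered by the hypothesis.

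Consider the event that the algorithm returns $i_0$ and pulls arm $i$ at most $m_i$ times. It depends on arm $i$ only through its first $\lfloor m_i\rfloor$ samples. Its probability in alternative $i$ is at most $\delta$. By Lemma 4, its probability in the base experiment is below $1/2$.

In the base experiment the algorithm returns $i_0$ with probability at least $1-\delta$. So it pulls arm $i$ more than $m_i$ times with probability at least $1/4$. Taking expectations gives $T\ge\frac14\sum_{i\ne i_0}m_i$. Omitting the smallest term of the claimed sum loses at most a factor of two. □

Theorems 1 and 3 match within a factor $O(\ln T)$. They match within a constant factor once $\ell\ge\lambda\max_i\bar h_i^{1/2}$, where the term $h_i\ell$ dominates.

For a single arm and a small constant error probability, Lemmas 3 and 4 give the statement announced in the introduction. Over symmetric unimodal laws with $d^2(P,P+s)\ge1/h$, locating the centre to accuracy $s/2$ takes $h^{6/5}$ samples in the worst case, up to a logarithm.

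## 5 Conclusions

For symmetric rewards of unknown shape, the error exponent of best arm identification is governed by $H_{\rm sh}$, for which variance is only an upper estimate. For unimodal rewards, learning the shape adds $h_i^{6/5}(\ln(1/\delta))^{3/5}$ pulls per arm in the worst case. One elimination algorithm attains both results, the second up to a logarithm.

The results are theoretical, and the constants have not been optimized. SBR runs in polynomial time: only polynomially many centres and widths matter, and the mirror test can be evaluated by dynamic programming. It is nevertheless much slower than VBR, and a near-linear implementation would be useful.

The logarithmic factors also remain to be settled. Some loss for not knowing the hardness is unavoidable already for normal arms [11], but we do not claim that the squared logarithm in Corollary 1(b) is optimal.
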